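\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\title{Balanced Submodular Flows\\ at Nearly the Cost of One Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
The Balanced Submodular Flow Problem asks for a submodular flow whose largest and smallest edge values are as close as possible. On a graph with $n$ nodes and $m$ edges, J\"uttner and Szab\'o compute the optimum with $\Oh(m^2)$ submodular function \emph{minimizations}. We show that $\Oh(n^2\log(nm))$ function \emph{evaluations} suffice. For simple graphs, this matches the best published strongly polynomial bound for a single minimization. An optimal flow is found with $\Oh(n^2\log^2 n)$ evaluations and $\Oh(n^3\log^3n+m)$ further operations. The latter bounds are then proved for arbitrary positive weights, and finally for the integral problem. All algorithms are deterministic and strongly polynomial.
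\end{quote}

\section{Introduction}

In a balanced optimization problem, a solution is judged by the gap between its largest and smallest component. Early examples concern assignments, treated by Martello, Pulleyblank, Toth and de Werra~\cite{MPTW}, and spanning trees, treated by Camerini, Maffioli, Martello and Toth~\cite{CMMT}. Scutell\`a~\cite{Scu} gave a strongly polynomial algorithm for network flows.

J\"uttner and Szab\'o~\cite{JS} carried the problem over to submodular flows. They proved a min-max formula and computed the optimum with $\Oh(m^2)$ submodular function minimizations. For the weighted problem their bound is $\Oh(n^4m^6\log^6m\cdot(n^2+m\log^2m))$ minimizations. We know of no later improvement of these counts, but a minimization has become cheaper. Let $T$ be the time of one function evaluation. Ene and Nguyen~\cite{EN} minimize a submodular function in randomized time $\Oh(n^2\log n\cdot T+n^3\log^{\Oh(1)}n)$. With their method, the unweighted algorithm of~\cite{JS} uses $\Oh(m^2n^2\log n)$ evaluations. The related one-parameter problem of line search in a submodular polyhedron is solved with $\Oh(n^2)$ minimizations by Goemans, Gupta and Jaillet~\cite{GGJ}. Bounds close to the cost of one minimization, but only weakly polynomial, were given for line search by Gupta and Zhu~\cite{GZ}, and for ordinary submodular flows by Lee, Sidford and Wong~\cite{LSW}.

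This paper removes the factor $m^2$, as well as the much larger factor of the weighted case. Section~\ref{sec:bal} computes the unweighted optimum and its dual certificate in time $\Oh(n^2\log(nm)\cdot T+n^3\log^2(nm)+m)$, and then shows how to recover a flow. Section~\ref{sec:weighted} contains the main result, Theorem~\ref{thm:main}: for arbitrary positive weights, the optimum, a dual certificate and an optimal flow can be found deterministically in time
\begin{equation}\label{eq:time}
  \Oh\left(n^2\log^2n\cdot T+n^3\log^3n+m\right).
\end{equation}
Section~\ref{sec:int} obtains the same bound for integral flows. A further gain of more than a polylogarithmic factor would also speed up the computation of the minimum of a submodular function (Claim~\ref{cl:hard}).

Our algorithms never call a minimization routine. They run cutting plane processes without restarts, as in~\cite{EN}, and adjust the parameters whenever new sets are evaluated. This adjustment is a two-parameter form of the sliding technique of Dadush, V\'egh and Zambelli~\cite{DVZ}. The obstacle is that one of our parameters does not move monotonically, so old cuts may become invalid. We overcome it by attaching two processes to each item of a streaming quantile summary of the parameter values. The summary is that of Greenwald and Khanna~\cite{GK}, with two-sided merging as in Gribelyuk, Sawettamalya, Wu and Yu~\cite{GSWY}. The flow is recovered by adapting the isolation technique of Fenner, Gurjar and Thierauf~\cite{FGT,GT}.

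\section{Preliminaries}

Throughout, $G=(V,A)$ is a directed graph with $n\geq2$ nodes and $m\geq1$ edges. The function $b:2^V\to\R$ is \emph{submodular}, that is, $b(X)+b(Y)\geq b(X\cup Y)+b(X\cap Y)$ for all $X,Y\subseteq V$. It is given by an oracle taking time $T$. Arithmetic operations and comparisons take unit time. The characteristic vector of $X$ is $\chi_X$.

\begin{defn}
For $x\in\R^A$, let $\varrho_x(X)$ and $\delta_x(X)$ be the sums of $x$ over the edges entering and leaving $X$, and let $\partial_x:=\varrho_x-\delta_x$. We call $x$ a \emph{submodular flow} if $\partial_x(X)\leq b(X)$ for all $X\subseteq V$, and \emph{$(l,u)$-bounded} if $l\leq x\leq u$.
\end{defn}

The function $\delta_x$ is submodular for $x\geq0$. The function $\partial_x$ is modular, and we also regard it as a vector in $\R^V$. If $b(\emptyset)$ or $b(V)$ is negative, there is no submodular flow. Otherwise, lowering both values to zero changes neither submodularity nor the set of flows. We therefore assume $b(\emptyset)=b(V)=0$.

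\begin{thm}[Frank~\cite{Frank}]\label{thm:frank}
Let $l\leq u$. An $(l,u)$-bounded submodular flow exists if and only if $\varrho_l(X)-\delta_u(X)\leq b(X)$ for all $X\subseteq V$.
\end{thm}

Let $f$ be submodular with $f(\emptyset)=0$. Its \emph{base polytope} $B(f)$ consists of the vectors $h\in\R^V$ with $h(X)\leq f(X)$ for all $X$ and $h(V)=f(V)$. The \emph{greedy vector} $g$ of an order $v_1,\dots,v_n$ of $V$ is defined by $g(C_j)=f(C_j)$ for all prefixes $C_j=\{v_1,\dots,v_j\}$.

\begin{thm}[Edmonds~\cite{Edm}]\label{thm:greedy}
Every greedy vector belongs to $B(f)$. A vector $h\in B(f)$ maximizes $y^\top h$ over $B(f)$ if and only if $h(U)=f(U)$ for every set of the form $U=\{v:y(v)\geq\lambda\}$.
\end{thm}

\begin{thm}[Megiddo~\cite{Meg}]\label{thm:lp}
A linear program with two variables and $k$ constraints can be solved in time $\Oh(k)$.
\end{thm}

For $p\in\Z^V$ and an order of $V$ with prefixes $\emptyset=C_0,C_1,\dots,C_n$, the simplex with vertices $p+\chi_{C_0},\dots,p+\chi_{C_n}$ is called a \emph{cell}. Every $y\in\R^V$ lies in a cell: take $p=\lfloor y\rfloor$ and sort the fractional parts. On a cell $S$, each difference $y(v)-y(v')$ stays between two consecutive integers. Hence there is an order of $V$ along which all vectors of $S$ are nonincreasing, obtained by sorting the barycenter. We call it the \emph{order of $S$} and denote the family of its prefixes by $\Ch(S)$.

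\begin{defn}
A \emph{searcher} is a deterministic procedure working in \emph{moves}. In a move it names a cell $S$, determined by its current state, and receives an answer $g\in\R^V$. A point $z$ \emph{survives} the move if $g^\top z<g^\top y$ for all $y\in S$.
\end{defn}

\begin{thm}\label{thm:searcher}
For every integer $N\geq1$ there are a number $\Phi(N)=\Oh(n\log(nN))$ and a searcher, said to have \emph{range} $N$, with the following properties, whatever the answers are.
\begin{enumerate}
\item No point of $\{0,\dots,N\}^V$ survives all of the first $\Phi(N)$ moves.
\item Making a move or copying the state takes time $\Oh(n^2\log(nN))$.
\item The numbers in the state have size polynomial in $n$ and $\log N$.
\end{enumerate}
\end{thm}

The searcher is a cutting plane method, and the proof is given in Appendix~\ref{app}.

Suppose that a searcher names $S$. Let $f$ be a submodular function that vanishes on $\emptyset$ and $V$ and is \emph{nonnegative on $\Ch(S)$}. To \emph{feed} the searcher with $f$ means to answer with the greedy vector of $f$ for the order of $S$. The functions fed in different moves need not be related.

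\begin{lem}\label{lem:feed}
Let a searcher of range $N$ be fed with $f_1,\dots,f_k$, where $k\geq\Phi(N)$. Let $X,Y\subseteq V$, and let $\alpha,\beta\geq0$ be integers with $\alpha+\beta\leq N$. Then $\alpha f_t(X)+\beta f_t(Y)\geq0$ for some $t$. In particular, no set has a negative value under all the functions $f_t$.
\end{lem}
\begin{proof}
Suppose not, and let $z:=\alpha\chi_X+\beta\chi_Y$. Consider move $t$, with cell $S$ and answer $g$. Theorem~\ref{thm:greedy} gives $g^\top z\leq\alpha f_t(X)+\beta f_t(Y)<0$. If $v_1,\dots,v_n$ is the order of $S$, then every $y\in S$ satisfies
\[
 g^\top y=\sum_{j<n}\big(y(v_j)-y(v_{j+1})\big)f_t(\{v_1,\dots,v_j\})\geq0 .
\]
So $z$ survives every move, contradicting Theorem~\ref{thm:searcher}.
\end{proof}

\section{Balanced Submodular Flows}\label{sec:bal}

\begin{prob}\label{prb:bal}
Find a submodular flow $x$ whose \emph{spread} $\max_{e\in A}x(e)-\min_{e\in A}x(e)$ is minimum, or decide that there is no submodular flow.
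\end{prob}

We first recall the formulation of~\cite{JS} in two variables. Then we compute the minimum spread $\sigma^*$, and finally a flow attaining it.

\subsection{A Linear Program in Two Variables}\label{sec:lp}

Fix a positive vector $a\in\R^A$. For Problem~\ref{prb:bal} we take $a=\one$; other vectors are used in Section~\ref{sec:weighted}. For $\kappa\in\R$ and $\sigma\geq0$, the function
\[
 f_{\kappa,\sigma}:=b+\sigma\delta_a-\kappa\partial_a
\]
is submodular and vanishes on $\emptyset$ and $V$. By Theorem~\ref{thm:frank}, it is nonnegative exactly when a $(\kappa a,(\kappa+\sigma)a)$-bounded submodular flow exists. For a family $\F\subseteq2^V$, consider the program
\[
 \LP(\F):\qquad\min\{\sigma:\ \kappa\in\R,\ \sigma\geq0,\ f_{\kappa,\sigma}(X)\geq0\ \ \forall X\in\F\}.
\]
Then $\sigma^*$ is the optimum of $\LP(2^V)$. The next lemma is the min-max formula of~\cite{JS} in the form we need.

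\begin{lem}\label{lem:dual}
Let $(\kappa_0,\sigma_0)$ be optimal for $\LP(\F)$, with $\sigma_0>0$. The members of $\F$ that are tight at this point include either a set $X$ with $\partial_a(X)=0<\delta_a(X)$, or sets $X,Y$ with $\partial_a(X)>0>\partial_a(Y)$. In the first case let $Y:=\emptyset$, $\alpha:=1$, $\beta:=0$. In the second case let $\alpha:=-\partial_a(Y)$, $\beta:=\partial_a(X)$. Then there is a $D>0$ such that
\begin{equation}\label{eq:dual}
 \alpha f_{\kappa,\sigma}(X)+\beta f_{\kappa,\sigma}(Y)=D(\sigma-\sigma_0)\qquad\text{for all }\kappa,\sigma .
\end{equation}
\end{lem}
\begin{proof}
Suppose that neither case occurs. Then there is an $s\in\{-1,1\}$ such that each tight set $Z$ has $s\,\partial_a(Z)<0$ or $\partial_a(Z)=\delta_a(Z)=0$. Thus $(\kappa_0+s\varepsilon,\sigma_0-\varepsilon^2)$ is feasible for small $\varepsilon>0$, a contradiction.

The left side of~\eqref{eq:dual} does not depend on $\kappa$ and vanishes at $(\kappa_0,\sigma_0)$. Its slope in $\sigma$ is $D=\alpha\delta_a(X)+\beta\delta_a(Y)$. This is positive, since in the second case $\delta_a(Y)\geq-\partial_a(Y)>0$.
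\end{proof}

We call $X,Y$ a \emph{dual pair}. By~\eqref{eq:dual}, it certifies $\sigma^*\geq\sigma_0$.

Our algorithms start by tabulating the sum of $a$ over the edges from $v$ to $v'$, for all nodes $v,v'$, in time $\Oh(m+n^2)$. Afterwards, the constraints belonging to a chain $\Ch(S)$ can be written down in time $\Oh(nT+n^2)$. When solving $\LP(\F)$ we take an optimal vertex, or $\kappa=0$ if no constraint involves $\kappa$. Together with part 3 of Theorem~\ref{thm:searcher}, this keeps all numbers of polynomial size for rational input.

\subsection{Computing the Minimum Spread}

For $a=\one$, the multipliers in Lemma~\ref{lem:dual} are integers not exceeding $m$. One searcher can therefore handle both members of a dual pair. This gives the first loop of Algorithm~\ref{alg:one}, which finds $\sigma^*$. The second loop finds a matching $\kappa$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
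\State Let $\F$ be the family of singletons. Start a searcher of range $2m$.
\For{$t=1,\dots,\Phi(2m)$}
  \State Add $\Ch(S)$ to $\F$, where $S$ is the next cell of the searcher.
  \If{$\LP(\F)$ is infeasible} RETURN ``INFEASIBLE'' \EndIf
  \State Let $(\kappa_t,\sigma_t)$ be optimal for $\LP(\F)$. Feed the searcher with $f_{\kappa_t,\sigma_t}$.
\EndFor
\State $\bar\sigma:=\sigma_{\Phi(2m)}$
\If{$\partial_\one=0$} RETURN $(0,\bar\sigma)$ \EndIf
\State Start a new searcher of range $1$.
\For{$t=1,\dots,\Phi(1)$}
  \State Add $\Ch(S)$ to $\F$, where $S$ is the next cell of the searcher.
  \State $\kappa'_t:=\max\{\kappa:f_{\kappa,\bar\sigma}(X)\geq0\ \ \forall X\in\F\}$. Feed the searcher with $f_{\kappa'_t,\bar\sigma}$.
\EndFor
\State RETURN $(\kappa'_{\Phi(1)},\bar\sigma)$
\end{algorithmic}
\caption{The unweighted optimum}\label{alg:one}
\end{algorithm}

\begin{thm}\label{thm:unweighted}
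For $a=\one$, an optimal solution $(\kappa^*,\sigma^*)$ of $\LP(2^V)$ can be found, or infeasibility detected, in time $\Oh(n^2\log(nm)\cdot T+n^3\log^2(nm)+m)$. If $\sigma^*>0$, a dual pair is found as well.
\end{thm}
\begin{proof}
We run Algorithm~\ref{alg:one}. Suppose first that $\LP(2^V)$ is infeasible. Taking a large $K$ in $f_{-K,2K}=b+K(\varrho_\one+\delta_\one)$ shows that some set $U$ has $\varrho_\one(U)=\delta_\one(U)=0$ and $b(U)<0$. This set is negative under every $f_{\kappa,\sigma}$. By Lemma~\ref{lem:feed} the first loop cannot be completed, so infeasibility is reported.

Now let $\LP(2^V)$ be feasible. As $\F$ grows, we have $0\leq\sigma_1\leq\sigma_2\leq\dots\leq\bar\sigma\leq\sigma^*$. Assume that $\bar\sigma<\sigma^*$, and apply Lemma~\ref{lem:dual} to $\LP(2^V)$. By~\eqref{eq:dual}, $\alpha f_{\kappa_t,\sigma_t}(X)+\beta f_{\kappa_t,\sigma_t}(Y)<0$ for all $t$, where $\alpha,\beta$ are integers with $\alpha+\beta\leq2m$. This contradicts Lemma~\ref{lem:feed}, so $\bar\sigma=\sigma^*$.

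If $\partial_\one=0$, the value of $\kappa$ is irrelevant. Otherwise some singleton has $\partial_\one>0$, so each $\kappa'_t$ is finite. Let $\kappa^*$ be the largest $\kappa$ with $f_{\kappa,\sigma^*}\geq0$. Some set $Z$ with $\partial_\one(Z)>0$ is tight at $(\kappa^*,\sigma^*)$, and $\kappa'_1\geq\kappa'_2\geq\dots\geq\kappa^*$. If the last $\kappa'_t$ exceeded $\kappa^*$, then $Z$ would be negative under all functions fed in the second loop, which is impossible. Hence $(\kappa^*,\sigma^*)$ is returned.

The returned point is also optimal for the final $\LP(\F)$, so a dual pair is found by scanning $\F$. There are $\Oh(n\log(nm))$ iterations, and $|\F|=\Oh(n^2\log(nm))$. By Theorems~\ref{thm:lp} and~\ref{thm:searcher}, each iteration takes time $\Oh(nT+n^2\log(nm))$.
\end{proof}

The following reduction shows that the cost of one minimization is the natural benchmark.

\begin{claim}\label{cl:hard}
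Computing the minimum of a submodular function on $n$ elements reduces, with $\Oh(n)$ extra evaluations, to computing $\sigma^*$ in a graph with $n+2$ nodes and two edges.
\end{claim}
\begin{proof}
Let $f$ be submodular on $U$, with $f(\emptyset)=0$ and minimum $\mu\leq0$. The $\ell_1$-norm $K$ of any greedy vector satisfies $K\geq-\mu$. Add two nodes $s,t$ and the edges $st,ts$, and put $b(X):=f(X\cap U)+K|\{s\}\setminus X|+K|X\cap\{t\}|$. Then $x$ is a submodular flow exactly when $-\mu\leq x(st)-x(ts)\leq\mu+2K$. Hence $\sigma^*=-\mu$.
\end{proof}

\subsection{Computing the Flow}

Once $\kappa^*$ and $\sigma^*$ are known, any submodular flow between the corresponding bounds is optimal. This subsection shows how to find one.

\begin{thm}\label{thm:flow}
If an $(l,u)$-bounded submodular flow exists, then one can be found in time~\eqref{eq:time}. The flow found is integral whenever $b$, $l$ and $u$ are integral.
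\end{thm}

Give each loop its lower bound and delete it. Replace edges with the same tail and head by one edge, adding up their bounds. A flow on the merged edges can be distributed greedily among the original ones in time $\Oh(m)$, preserving integrality. So we may assume $m\leq n^2$.

We maintain an ordered partition of $V$ into \emph{blocks} $V_1,\dots,V_q$, starting from the single block $V$. We also \emph{fix} edges from time to time, by setting one of their bounds equal to the other. An edge is \emph{free} if $l(e)<u(e)$. With $U_i:=V_1\cup\dots\cup V_i$, let
\[
 B':=\{h\in B(b):h(U_i)=b(U_i)\ \ \forall i\},\qquad Q:=\{x:l\leq x\leq u,\ \partial_x\in B'\}.
\]
Initially $Q$ is the set of bounded submodular flows. It will shrink but remain nonempty.

Maximizing $\pi\in\R^V$ over $B'$ is the same as maximizing $\pi+K\sum_i\chi_{U_i}$ over $B(b)$ for a large $K$. Let the \emph{refinement by $\pi$} split each block according to the values of $\pi$, in decreasing order. By Theorem~\ref{thm:greedy}, the maximizers form the set $B'$ of the refined partition, and the greedy vector of any order compatible with that partition is one of them. We write $e^-$ and $e^+$ for the tail and head of an edge $e$.

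\begin{lem}\label{lem:phase}
Let $Q\neq\emptyset$ and $w\in\{0,\dots,W\}^A$, where $1\leq W\leq n^{\Oh(1)}$. In time $\Oh(n^2\log n\cdot T+n^3\log^2n)$, one can refine the partition by a vector $\pi$ and fix some edges, so that $Q$ remains nonempty and $w(e)=\pi(e^+)-\pi(e^-)$ holds for every edge that is still free.
\end{lem}
\begin{proof}
Let $w_\pi(e):=w(e)-\pi(e^+)+\pi(e^-)$, so that $w^\top x=\pi^\top\partial_x+w_\pi^\top x$. Define
\[
 \Psi(\pi):=\max_{h\in B'}\pi^\top h+\max_{l\leq x\leq u}w_\pi^\top x .
\]
Linear programming duality for the constraint $h=\partial_x$ gives $\min\Psi=\max\{w^\top x:x\in Q\}$. On a cell, the order of the entries of $\pi$ is fixed and no $w_\pi(e)$ changes sign. Thus $\Psi$ is affine on each cell, and this affine function can be computed in time $\Oh(nT+n^2)$. In particular, $\Psi$ has an integral minimizer.

Adding a multiple of $\one$ to $\pi$ does not change $\Psi$. Choose a nonnegative integral minimizer $z$ with the least sum of entries. Its smallest entry is $0$. Suppose that two consecutive values of $z$ differ by more than $W$, and let $U$ be the set of nodes above this gap. Then $\Psi(z+\lambda\chi_U)$ is affine in $\lambda\in[-1,1]$, hence constant, and $z-\chi_U$ contradicts the choice of $z$. Therefore $z\in\{0,\dots,nW\}^V$.

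Run a searcher of range $nW$ for $\Phi(nW)$ moves, answering each cell with the gradient of $\Psi$ on it. The point $z$ fails to survive some move, and the cell of that move has a vertex minimizing $\Psi$. So the best vertex $\pi$ of all the named cells is a minimizer.

Let $x$ maximize $w^\top x$ over $Q$. From $\pi^\top\partial_x+w_\pi^\top x=\Psi(\pi)$ we see that $\partial_x$ and $x$ attain the two maxima defining $\Psi(\pi)$. Refine the partition by $\pi$. Fix $e$ at $u(e)$ if $w_\pi(e)>0$, and at $l(e)$ if $w_\pi(e)<0$. Then $x$ remains in $Q$, and the free edges have $w_\pi(e)=0$.
\end{proof}

Let $H$ be the graph of the free edges, with each block contracted to a node. Paths and cycles of $H$ are meant in the undirected sense, and loops and pairs of parallel edges count as cycles. The \emph{signed weight} of a path or cycle is the weight of its forward edges minus that of its backward edges. The vector $\pi$ in Lemma~\ref{lem:phase} is constant on the new blocks, so \emph{every cycle of the new $H$ has signed weight zero}. As in~\cite{FGT}, we choose $w$ so as to destroy the short cycles.

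\begin{lem}\label{lem:weights}
Suppose that $H$ has no cycle of length at most $2k$, where $k\geq2$. In time $\Oh(n^3)$, one can give its edges weights from $\{0,\dots,n^2\}$ so that each cycle of length at most $3k$ has nonzero signed weight.
\end{lem}
\begin{proof}
Two nodes $p,q$ are joined by at most one path $P_{pq}$ of length at most $k$. List these paths by breadth-first search. Assign the weights one edge at a time. As soon as all edges of $P_{pq}$ have weights, store its signed weight $d(p,q)$. This bookkeeping takes time $\Oh(n^3)$.

Let $e$ be the next edge, and put $p:=e^-$. Consider the pairs $(q,r)$ for which $P_{pq}$ starts with $e$ and the values $d(e^+,q)$, $d(q,r)$, $d(r,p)$ are already stored. Let $w(e)$ be the least nonnegative integer such that
\begin{equation}\label{eq:avoid}
 w(e)+d(e^+,q)+d(q,r)+d(r,p)\neq0
\end{equation}
for all these pairs. Then $w(e)\leq n^2$. Each triple $(p,q,r)$ is examined for at most one edge, so the total time is $\Oh(n^3)$.

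Take a cycle of length at most $3k$, and let $e$ be its last edge to receive a weight. Traverse the cycle starting with $e$ in the forward direction, and cut it into three paths of length at most $k$. They are of the form $P_{pq},P_{qr},P_{rp}$, so~\eqref{eq:avoid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Number the edges $e_1,\dots,e_m$. First apply Lemma~\ref{lem:phase} with $w(e_i):=\sum_{j=0}^3(Ki)^j$, where $K:=5m^3$. A signed sum of the weights of one to four distinct edges equals $\sum_jK^js_j$, where $s_j$ is the corresponding signed sum of the powers $i^j$. Since $|s_j|<K$, it vanishes only if $s_0=\dots=s_3=0$. This is impossible, because Vandermonde matrices are nonsingular. Hence $H$ now has no cycle of length at most $4$.

Suppose that $H$ has no cycle of length at most $2k$, where $k\geq2$. Apply Lemma~\ref{lem:phase} with the weights of Lemma~\ref{lem:weights}, giving weight $0$ to the fixed edges. A cycle of the new graph is a closed trail in the old one, so it splits into edge-disjoint old cycles, each longer than $2k$. If its length were at most $3k$, it would be a single old cycle and would have nonzero signed weight, which is impossible. We may thus replace $k$ by $\lfloor3k/2\rfloor$.

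After $\Oh(\log n)$ such steps, $H$ is a forest. Every $x\in Q$ satisfies $\partial_x(V_i)=b(U_i)-b(U_{i-1})$ for all $i$, where $U_0:=\emptyset$. Removing leaves of $H$ one by one, these equations determine $x$ on the free edges by additions and subtractions. Since $Q\neq\emptyset$, the vector obtained belongs to $Q$, and it is integral for integral data.
\end{proof}

\section{Weighted Balanced Submodular Flows}\label{sec:weighted}

\begin{prob}\label{prb:weighted}
Given positive weights $c\in\R^A$, find a submodular flow $x$ whose \emph{weighted spread} $\max_{e\in A}c(e)x(e)-\min_{e\in A}c(e)x(e)$ is minimum, or decide that there is no submodular flow.
\end{prob}

We use Section~\ref{sec:lp} with $a(e):=1/c(e)$. The minimum weighted spread $\sigma^*$ is again the optimum of $\LP(2^V)$.

\begin{thm}\label{thm:main}
Problem~\ref{prb:weighted}, and in particular Problem~\ref{prb:bal}, can be solved by a deterministic strongly polynomial algorithm in time $\Oh(n^2\log^2n\cdot T+n^3\log^3n+m)$. If $\sigma^*>0$, the algorithm also returns a dual pair.
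\end{thm}

\subsection{Algorithm for the Weighted Problem}

The multipliers of a dual pair are now arbitrary real numbers, so the proof of Theorem~\ref{thm:unweighted} does not apply. We use the following observation instead. Suppose that the values $\sigma_t$ are at most $\bar\sigma$, and that a set $X$ is violated at $(\mu,\bar\sigma)$. Depending on the sign of $\partial_a(X)$, it is then violated at all points $(\kappa_t,\sigma_t)$ with $\kappa_t\leq\mu$, or at all those with $\kappa_t\geq\mu$. Two searchers, one fed from each side of $\mu$, can therefore prove that $(\mu,\bar\sigma)$ is feasible. Both need many moves, so $\mu$ should be close to the median of the values $\kappa_t$. These values depend on the cells named along the way, and their median is not known in advance. We keep a short list of candidates for it.

All searchers in this section have range $1$, and $\Phi:=\Phi(1)$. Each \emph{item} $I$ of the list consists of
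\begin{itemize}
\item a \emph{key} $\mu_I\in\R$, a \emph{birth time} $t_I$ and a positive integer \emph{size} $k_I$,
\item two searchers $L_I$ and $R_I$.
\end{itemize}
The list is sorted by the keys, a new item being placed arbitrarily among equal keys. We write $I\prec J$ if $I$ precedes $J$. The procedure is shown in Algorithm~\ref{alg:two}.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\State Start with $\F:=\emptyset$ and an empty list.
\For{$t=1,\dots,4\Phi$}
  \State Add $\Ch(S)$ to $\F$ for the next cell $S$ of each searcher in the list, and of a fresh searcher.\label{ln:chains}
  \If{$\LP(\F)$ is infeasible} RETURN ``INFEASIBLE'' \EndIf
  \State Let $(\kappa_t,\sigma_t)$ be optimal for $\LP(\F)$.
  \State Insert a new item $J$ with $\mu_J:=\kappa_t$, $t_J:=t$ and $k_J:=1$.
  \State Let $L_J$ be a copy of $L_I$ for the predecessor $I$ of $J$ (fresh if there is none).
  \State Let $R_J$ be a copy of $R_I$ for the successor $I$ of $J$ (fresh if there is none).
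  \State Feed every $L_I$ with $I\succeq J$ and every $R_I$ with $I\preceq J$ with $f_{\kappa_t,\sigma_t}$.\label{ln:feed}
  \While{some neighbors $I,I'$ have $t_I<t_{I'}$ and $k_I+k_{I'}\leq1+(t-t_I)/4$}
    \State $k_I:=k_I+k_{I'}$. Delete $I'$.
  \EndWhile
\EndFor
\State Let $I$ be the first item with $\sum_{I'\preceq I}k_{I'}\geq2\Phi$.
\State RETURN $(\mu_I,\sigma_{4\Phi})$
\end{algorithmic}
\caption{The weighted optimum}\label{alg:two}
\end{algorithm}

A copy has the same next cell as its original. Line~\ref{ln:chains} therefore guarantees that $f_{\kappa_t,\sigma_t}$ is nonnegative on the chain of every searcher fed in line~\ref{ln:feed}, as feeding requires. The history of a copy includes that of its original, and $|L|$ denotes the number of moves in the history of $L$.

\begin{claim}\label{cl:sides}
Every function in the history of $L_I$ is some $f_{\kappa_s,\sigma_s}$ with $\kappa_s\leq\mu_I$. The same holds for $R_I$ with $\kappa_s\geq\mu_I$.
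\end{claim}
\begin{proof}
The searcher $L_I$ inherits its history from an item of key at most $\mu_I$, and it is fed only when the new key is at most $\mu_I$. The case of $R_I$ is symmetric.
\end{proof}

\subsection{Correctness and Running Time}

The next two lemmas are the rank and space estimates of the quantile summaries in~\cite{GK,GSWY}, with numbers of moves in place of rank counters. We prove them in the form used here.

\begin{lem}\label{lem:rank}
At the end of iteration $t$, the sizes add up to $t$, and every item $I$ satisfies
\[
 |L_I|\geq\sum_{I'\preceq I}k_{I'}-\frac t4,\qquad|R_I|\geq\sum_{I'\succeq I}k_{I'}-\frac t4 .
\]
\end{lem}
\begin{proof}
An insertion raises the total size by one, and a deletion preserves it. By symmetry it suffices to treat $L_I$. The bound follows from the two invariants
\begin{equation}\label{eq:inv}
 k_I\leq1+\frac{t-t_I}4,\qquad|L_I|\geq1+\sum_{I'\prec I}k_{I'}-\frac{t_I}4 .
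\end{equation}
The first is enforced by the condition for deleting. For the second, consider the insertion of $J$ together with the feeding after it. If $I\prec J$, neither side changes. If $I\succ J$, both sides grow by one. If $J$ is the first item, then $|L_J|=1$, which suffices. If $J$ has a predecessor $I$, then~\eqref{eq:inv} gives
\[
 |L_J|=|L_I|+1\geq2+\sum_{I'\prec J}k_{I'}-k_I-\frac{t_I}4\geq1+\sum_{I'\prec J}k_{I'}-\frac t4 .
\]
Finally, when $I$ absorbs a neighbor, the sum in~\eqref{eq:inv} does not increase for $I$ and does not change for any other remaining item.
\end{proof}

\begin{lem}\label{lem:space}
At the end of iteration $t$, the list has at most $9+8\ln t$ items.
\end{lem}
\begin{proof}
Let each item own its birth time, and let a deleted item pass everything it owns to the item absorbing it. Then each of the times $1,\dots,t$ has one owner. The item $I$ owns $k_I$ times, all at least $t_I$. Give time $s$ the mass $1/(t-s+1)$. The total mass is at most $1+\ln t$.

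When the while loop has ended, any two neighbors $I,I'$ with $t_I<t_{I'}$ together own a mass of at least
\[
 \frac{k_I+k_{I'}}{t-t_I+1}>\frac{1+(t-t_I)/4}{t-t_I+1}\geq\frac14 .
\]
So there are at most $4(1+\ln t)$ disjoint pairs of neighbors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If Algorithm~\ref{alg:two} reports infeasibility, then a relaxation of $\LP(2^V)$ is infeasible, so there is no submodular flow. Otherwise let $I$ be the item chosen at the end, and put $\mu:=\mu_I$ and $\bar\sigma:=\sigma_{4\Phi}$. Both $\sum_{I'\preceq I}k_{I'}$ and $\sum_{I'\succeq I}k_{I'}$ are at least $2\Phi$. Lemma~\ref{lem:rank} gives $|L_I|\geq\Phi$ and $|R_I|\geq\Phi$.

Suppose that $f_{\mu,\bar\sigma}(X)<0$ for some $X$. Since $\F$ only grows, $\sigma_s\leq\bar\sigma$ for every $s$, and thus
\[
 f_{\kappa_s,\sigma_s}(X)=f_{\mu,\bar\sigma}(X)-(\bar\sigma-\sigma_s)\delta_a(X)-(\kappa_s-\mu)\partial_a(X)<-(\kappa_s-\mu)\partial_a(X).
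\]
If $\partial_a(X)\geq0$, then by Claim~\ref{cl:sides} the set $X$ is negative under every function in the history of $R_I$. If $\partial_a(X)<0$, the same holds for $L_I$. Both cases contradict Lemma~\ref{lem:feed}.

Hence $(\mu,\bar\sigma)$ is feasible for $\LP(2^V)$. As $\bar\sigma$ is the optimum of the relaxation $\LP(\F)$, this point is optimal for both programs. If $\bar\sigma>0$, Lemma~\ref{lem:dual} yields a dual pair by a scan of $\F$. Theorem~\ref{thm:flow} with $l=\mu a$ and $u=(\mu+\bar\sigma)a$ yields an optimal flow.

There are $\Oh(n\log n)$ iterations. By Lemma~\ref{lem:space}, each involves $\Oh(\log n)$ searchers, at a cost of $\Oh(nT+n^2\log n)$ per searcher. Moreover $|\F|=\Oh(n^2\log^2n)$, so each linear program is solved in time $\Oh(n^2\log^2n)$. These costs add up to~\eqref{eq:time}.
\end{proof}

\section{Balanced Integral Submodular Flows}\label{sec:int}

Let $b$ be integer valued and $a=\one$. J\"uttner and Szab\'o~\cite{JS} reduce the integral problem to the fractional one by rounding. Their reduction combines with the results above as follows.

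\begin{thm}
An integral submodular flow of minimum spread can be found, or infeasibility detected, in time~\eqref{eq:time}, using a constant number of rounding operations.
\end{thm}
\begin{proof}
Compute $(\kappa^*,\sigma^*)$ by Algorithm~\ref{alg:two}, and stop if it reports infeasibility. Let $s(\kappa):=\min\{\sigma\geq0:f_{\kappa,\sigma}\geq0\}$, with $s(\kappa)=\infty$ if there is no such $\sigma$. For a given $\kappa$, this value is obtained by running Algorithm~\ref{alg:two} with that variable fixed in each linear program. Indeed, the proof that the output is feasible uses only that $(\kappa_t,\sigma_t)$ satisfies the current constraints and that $\sigma_t$ is nondecreasing.

An integral flow with smallest value $\kappa$ has spread at least $\lceil s(\kappa)\rceil$. Conversely, if $\kappa\in\Z$ and $s(\kappa)<\infty$, then Theorem~\ref{thm:flow} finds an integral flow with values in $[\kappa,\kappa+\lceil s(\kappa)\rceil]$. It remains to minimize $s$ over $\Z$. The epigraph of $s$ is the feasible region of $\LP(2^V)$, so $s$ is convex and is minimized at $\kappa^*$. It therefore suffices to compare $\lfloor\kappa^*\rfloor$ and $\lceil\kappa^*\rceil$.
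\end{proof}

\section{Conclusions}

The unweighted, weighted and integral balanced submodular flow problems can all be solved within a polylogarithmic factor of the best published strongly polynomial time for one submodular function minimization. For the unweighted optimum in a simple graph, the number of evaluations is $\Oh(n^2\log n)$. We leave open whether this many also suffice for arbitrary weights and for finding the flow. The constant factors in the appendix are large, and we have not tried to optimize them.

\begin{thebibliography}{99}
\bibitem{CMMT} P.~M. Camerini, F.~Maffioli, S.~Martello, P.~Toth. Most and least uniform spanning trees. \emph{Discrete Appl. Math.} 15 (1986).
\bibitem{DVZ} D.~Dadush, L.~A. V\'egh, G.~Zambelli. Geometric rescaling algorithms for submodular function minimization. SODA 2018; arXiv:1707.05065.
\bibitem{Edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
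\bibitem{EN} A.~Ene, H.~L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
\bibitem{FGT} S.~Fenner, R.~Gurjar, T.~Thierauf. Bipartite perfect matching is in quasi-NC. STOC 2016.
\bibitem{Frank} A.~Frank. Finding feasible vectors of Edmonds--Giles polyhedra. \emph{J. Combin. Theory Ser. B} 36 (1984).
\bibitem{GGJ} M.~X. Goemans, S.~Gupta, P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. IPCO 2017.
\bibitem{GK} M.~Greenwald, S.~Khanna. Space-efficient online computation of quantile summaries. SIGMOD 2001.
\bibitem{GSWY} E.~Gribelyuk, P.~Sawettamalya, H.~Wu, H.~Yu. Simple \& optimal quantile sketch: combining Greenwald--Khanna with Khanna--Greenwald. PODS 2024.
\bibitem{GZ} S.~Gupta, A.~Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.
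\bibitem{GT} R.~Gurjar, T.~Thierauf. Linear matroid intersection is in quasi-NC. STOC 2017.
\bibitem{Jiang} H.~Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445.
\bibitem{JS} A.~J\"uttner, E.~Szab\'o. Balanced submodular flows. arXiv:2308.12404, 2023.
\bibitem{LSW} Y.~T. Lee, A.~Sidford, S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015; arXiv:1508.04874.
\bibitem{MPTW} S.~Martello, W.~R. Pulleyblank, P.~Toth, D.~de Werra. Balanced optimization problems. \emph{Oper. Res. Lett.} 3 (1984).
\bibitem{Meg} N.~Megiddo. Linear-time algorithms for linear programming in $\R^3$ and related problems. \emph{SIAM J. Comput.} 12 (1983).
\bibitem{Quad} \emph{Optimal oracle complexity across all dimensions with quadratic work per iteration.} Preprint, arXiv:2612.37288, 2026.
\bibitem{Scu} M.~G. Scutell\`a. A strongly polynomial algorithm for the uniform balanced network flow problem. \emph{Discrete Appl. Math.} 81 (1998).
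\bibitem{Vai} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73 (1996).
\end{thebibliography}

\section*{Appendix}
\appendix

\section{A Cutting Plane Method on Cells}\label{app}

This section proves Theorem~\ref{thm:searcher}. Progress is measured by a determinant, as in Vaidya's method~\cite{Vai}. A deterministic cutting plane method with rank-one updates and quadratic work per iteration appears in~\cite{Quad}, and we claim no novelty for that running time. We also use the known fact that a thin integral direction gives an equation for an integral target; see Jiang~\cite{Jiang}. A full proof is included because we need a method that names cells, accepts unrelated answers and can be copied.

Identify $V$ with $\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the unit vectors. Let $\Dir$ consist of the vectors $e_i$ and $e_i-e_j$ for $i<j$, so $|\Dir|\leq n^2$. Each barycentric coordinate of a cell is an affine function of the form $y\mapsto\pm d^\top y+\text{integer}$, with $d\in\Dir$. We write $\|y\|$ for the Euclidean norm and $\|y\|_M:=\sqrt{y^\top My}$.

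\subsection{Perturbing a Point}

The following lemma will move a point away from the facets of its cell.

\begin{lem}\label{lem:perturb}
There is an absolute constant $C\in\Z_{>0}$ with the following property. Given a matrix $W\in\R^{n\times n}$, and a number $\alpha_d$ and an index $j(d)$ for each $d\in\Dir$, one can find in time $\Oh(n^2\log n)$ a vector $\xi\in[0,1]^n$ such that
\[
 |\alpha_d+d^\top W\xi|\geq n^{-C}\,|d^\top We_{j(d)}|\qquad\forall d\in\Dir .
\]
\end{lem}
\begin{proof}
We first describe a \emph{combining step}. Its input is a set of pairs $(p_d,q_d)$ with weights $\omega_d\geq1$ of total $\Omega$. It finds $s\in[\frac12,1]$ and integers $i_d\geq0$ such that
\begin{equation}\label{eq:comb}
 |p_d+sq_d|\geq\tfrac1{24}\,3^{-i_d}\max\{|p_d|,|q_d|\}\quad\forall d,\qquad\sum_d\omega_d(3/2)^{i_d}\leq4\Omega .
\end{equation}
Let $I_0:=[\frac12,1]$ and $A_0:=\{d:q_d\neq0\}$. While $A_i\neq\emptyset$, split $A_i$ into two classes, according to whether $-p_d/q_d$ is at most or greater than the midpoint of $I_i$. Let $A_{i+1}$ be the lighter class, and let $I_{i+1}$ be the outer third of $I_i$ on the side of that class. Take for $s$ an endpoint of the last interval. Let $i_d$ be the last $i$ with $d\in A_i$, or $0$ if $q_d=0$.

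The weight of $A_i$ is at most $2^{-i}\Omega$, which gives termination and the second part of~\eqref{eq:comb}. If $q_d\neq0$, then $|s+p_d/q_d|\geq|I_{i_d}|/6=3^{-i_d}/12$. This gives the first part when $|p_d|\leq2|q_d|$. Otherwise $|p_d+sq_d|\geq|p_d|/2$. The step takes time $\Oh(1+\sum_d(1+i_d))$.

Now take a balanced binary tree with leaves $1,\dots,n$, and attach the vector $e_j$ to leaf $j$. Start with all weights equal to $1$, and process the tree from the leaves up. At a node whose children carry $\xi'$ and $\xi''$, apply the combining step to the pairs $(d^\top W\xi',d^\top W\xi'')$ of those $d$ whose leaf $j(d)$ is below the node. Attach $\xi'+s\xi''$ to the node, and multiply each participating $\omega_d$ by $(3/2)^{i_d}$. Each attached vector is stored with its product by $W$, at a cost of $\Oh(n)$ per node. Finally, if the root carries $\xi^0$, apply one more step to the pairs $(\alpha_d,d^\top W\xi^0)$, update the weights again, and output $\xi:=s\xi^0$.

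Each $d$ takes part in at most $h:=\lceil\log_2n\rceil+1$ steps, and the final total weight is at most $4^hn^2$. Hence, for each $d$, the sum $\Sigma_d$ of its numbers $i_d$ is $\Oh(\log n)$. This bounds the time. By~\eqref{eq:comb}, the factor lost on the way from leaf $j(d)$ to the output is at most $24^h3^{\Sigma_d}=n^{\Oh(1)}$.
\end{proof}

\subsection{The Searcher}

With a large absolute constant $K$ to be chosen later, put
\begin{gather*}
 k:=2^{12},\qquad\theta:=2^{-36},\qquad\Phi:=Kn\lceil\log_2(nN)\rceil,\\
 \eta:=\frac{\theta}{nN^2},\qquad\gamma:=\frac{\eta\,n^{-C}}{288\Phi^2},\qquad\Lambda:=\frac{2(6nN\Phi+2)}{\gamma}.
\end{gather*}
The state is a list of \emph{rows} $(v_i,\beta_i)\in\R^n\times\R$ with \emph{multipliers} $r_i$, initially empty, together with the inverse of
\[
 M:=N^{-2}I+\sum_iv_iv_i^\top .
\]
Let $s_i(y):=\beta_i-v_i^\top y$, and define
\begin{align*}
 D(y)&:=\sum_i\big(2s_i(y)-s_i(y)^2\big)-\|y\|^2/N^2,\\
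 \Delta(r)&:=\sum_i(1-r_i)^2+\max_y\Big(2\sum_ir_is_i(y)-\|y\|^2/N^2\Big).
\end{align*}
The function $D$ is maximized at the \emph{center} $x:=M^{-1}\sum_i(\beta_i-1)v_i$, and $D(y)=D(x)-\|y-x\|_M^2$. The maximum in $\Delta(r)$ is attained at $y(r):=-N^2\sum_ir_iv_i$. Completing squares gives, for all $y$ and $r$,
\begin{equation}\label{eq:gap}
 \Delta(r)=D(y)+\sum_i\big(1-r_i-s_i(y)\big)^2+\|y-y(r)\|^2/N^2 .
\end{equation}
Let $r_i^*:=1-s_i(x)$. The equation $\nabla D(x)=0$ says that $y(r^*)=x$. By~\eqref{eq:gap}, $r^*$ minimizes the convex function $\Delta$, and $\Delta(r^*)=D(x)$.

A move consists of the following steps.
\begin{enumerate}
\item If all $r_i>\frac12$, move $r$ along the segment toward $r^*$ until it arrives or some coordinate reaches $\frac12$.
\item If some $r_i\leq\frac12$, \emph{split} one such row: replace it by $k$ rows equal to $(v_i,\beta_i)/(2k)$, each with multiplier $2r_i$. Name a fixed cell, ignore the answer and end the move.
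\item Otherwise $r=r^*$. Halt if $\|x\|_\infty>6N\Phi$. Apply Lemma~\ref{lem:perturb} with $W:=\eta M^{-1}$. Here $\alpha_d$ is $d^\top x$ minus a nearest integer, and $j(d)$ maximizes $|d^\top M^{-1}e_j|$ over the support of $d$. Name a cell $S$ containing $x':=x+W\xi$. Let $p_0,\dots,p_n$ be its vertices and $\lambda_0,\dots,\lambda_n$ the corresponding barycentric coordinate functions.
\item On receiving $g$, put
\[
 \phi_j:=g^\top p_j-\min_ig^\top p_i\geq0,\qquad\ell:=\sum_{j:\ \lambda_j(x')\geq\gamma}\phi_j\lambda_j .
\]
Halt if $\nabla\ell=0$. Otherwise let $q:=\lfloor\Lambda\nabla\ell/\|\nabla\ell\|_1\rfloor$, which is nonzero as $\Lambda>n$. Multiply $(q,\lfloor q^\top x'\rfloor)$ by an integer power of $2$ to get a row $(v,\beta)$ for which $\tau:=v^\top M^{-1}v$ lies in $[\theta/4,\theta]$. Subtract $v_i^\top M^{-1}v$ from each $r_i$, and then add the new row with multiplier $1$. We call this a \emph{cut}.
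\end{enumerate}
The searcher also halts after $\Phi$ moves. Once halted, it names a fixed cell in every move and ignores the answers. Since $M^{-1}\preceq N^2I$, the choice of $\eta$ ensures
\begin{equation}\label{eq:small}
 \|x'-x\|_M\leq\theta\qquad\text{and}\qquad\|x'-x\|\leq\theta .
\end{equation}

\subsection{Upper Bound on the Number of Moves}

Let $P$ and $E$ be the numbers of cuts and splits made so far.

\begin{claim}\label{cl:delta}
After every move, all $r_i\geq\frac12-\sqrt\theta$, and $\Delta(r)\leq2\theta P-E/8$.
\end{claim}
\begin{proof}
Initially $\Delta=0$. Step 1 keeps the bound on $r$ and, by convexity, does not increase $\Delta$.

A split creates multipliers in $[1-2\sqrt\theta,1]$ and leaves the function $\sum_ir_is_i$ unchanged. It changes $\Delta$ by $k(1-2r_i)^2-(1-r_i)^2\leq4k\theta-\frac14\leq-\frac18$.

Before a cut all $r_i>\frac12$, and $|v_i^\top M^{-1}v|\leq\sqrt\theta$ because $v_i^\top M^{-1}v_i\leq1$. So the bound on $r$ is kept. Put $h:=M^{-1}v$ and $s:=\beta-v^\top x$. By~\eqref{eq:small}, $s\leq v^\top(x'-x)\leq\theta/2$. After the cut, $y(r)=x-N^2(v-\sum_iv_iv_i^\top h)=x-h$, where the sum is over the old rows. Applying~\eqref{eq:gap} at the old center shows that $\Delta$ grows by
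\[
 (2s-s^2)+s^2+\sum_i(v_i^\top h)^2+\|h\|^2/N^2=2s+\tau\leq2\theta .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:det}
We have $\ln\det(N^2M)\geq\theta P/5-E/200-\Oh(n)$.
\end{claim}
\begin{proof}
Let $\tau_i:=v_i^\top M^{-1}v_i\leq1$ and $\Gamma:=\sum_i\min\{\tau_i,\theta\}$. Initially $\Gamma=0$, and always $\Gamma\leq\sum_i\tau_i\leq n$.

A cut raises $\ln\det M$ by $\ln(1+\tau)\geq\theta/5$. By the Sherman--Morrison formula, each old $\tau_i$ drops by $(v_i^\top M^{-1}v)^2/(1+\tau)$. These drops add up to at most $\tau/(1+\tau)\leq\theta$, and $\tau/(1+\tau)$ is the value belonging to the new row. Thus a cut does not decrease $\Gamma$.

Splitting row $i$ subtracts $(1-\frac1{4k})v_iv_i^\top$ from $M$. This multiplies $\det M$ by at least $\max\{\frac1{4k},1-\tau_i\}$. No other $\tau_j$ decreases, and each new row has a value of at least $\tau_i/(4k^2)$. Call the split \emph{heavy} if $\tau_i\geq4k^2\theta=2^{-10}$. A heavy split raises $\Gamma$ by at least $(k-1)\theta$ and lowers $\ln\det M$ by at most $\ln(4k)$. Any other split lowers $\Gamma$ by at most $\theta$ and $\ln\det M$ by at most $8k^2\theta$.

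If $E'$ splits are heavy, then $\theta(kE'-E)\leq\Gamma\leq n$, so $E'\leq E/k+\Oh(n)$. The total loss is therefore at most $(\ln(4k)/k+8k^2\theta)E+\Oh(n)\leq E/200+\Oh(n)$.
\end{proof}

\begin{claim}\label{cl:margin}
Suppose that $z\in\{0,\dots,N\}^n$ survives the first $\Phi$ moves. Then the searcher does not halt early, and after each of these moves
\begin{equation}\label{eq:margin}
 s_i(z)\geq\frac{\|v_i\|}{2\Lambda}\quad\forall i,\qquad\sum_is_i(z)\leq4\Phi,\qquad\Delta(r)\geq-n .
\end{equation}
\end{claim}
\begin{proof}
The first inequality implies the other two. Indeed, it gives $s_i(z)\geq0$, and Claim~\ref{cl:delta} gives $r_i\geq\frac14$ and $\Delta\leq\Phi$. Substituting $y=z$ in the definition of $\Delta$ then yields $\frac12\sum_is_i(z)-n\leq\Delta\leq\Phi$, where $n\leq\Phi$.

We prove the first inequality by induction. Splits preserve it, so consider a move that reaches step 3. There
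\[
 \|z-x\|_M^2=\Delta(r)-D(z)\leq\Phi+\Big(\sum_is_i(z)\Big)^2+n\leq25\Phi^2 .
\]
Hence $\|z-x\|\leq5N\Phi$, and the searcher does not halt in step 3. By~\eqref{eq:small}, we also get $\|z-x'\|_M\leq6\Phi$ and $\|z-x'\|_1\leq6nN\Phi$.

Next we show that $\lambda_j(x')<\gamma$ implies $\lambda_j(z)=0$. Let $\nabla\lambda_j=\pm d$ with $d\in\Dir$. Suppose that $\|d\|_{M^{-1}}>1/(12\Phi)$. Then $|d^\top M^{-1}e_{j(d)}|\geq\frac12d^\top M^{-1}d\geq1/(288\Phi^2)$. Lemma~\ref{lem:perturb} and~\eqref{eq:small} give $\gamma\leq|\alpha_d+d^\top W\xi|\leq\frac34$. So $d^\top x'$ is at distance at least $\gamma$ from $\Z$, contrary to $0\leq\lambda_j(x')<\gamma$. Therefore $\|d\|_{M^{-1}}\leq1/(12\Phi)$, and $|\lambda_j(z)-\lambda_j(x')|\leq\frac12$. As $\lambda_j(z)$ is an integer, it is zero.

The terms omitted from $\ell$ thus vanish at $z$. Since $z$ survives the move,
\[
 \ell(z)=\sum_{j=0}^n\phi_j\lambda_j(z)=g^\top z-\min_ig^\top p_i<0 .
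\]
On the other hand, $\ell(x')\geq\gamma\|\nabla\ell\|_1/2$, because $\|\nabla\lambda_j\|_1\leq2$. It follows that $\nabla\ell\neq0$ and
\[
 q^\top(x'-z)\geq\Lambda\gamma/2-\|x'-z\|_1\geq2 .
\]
Since $\|q\|\leq\Lambda+n\leq2\Lambda$, we obtain $\lfloor q^\top x'\rfloor-q^\top z\geq1\geq\|q\|/(2\Lambda)$. After scaling, this is the required inequality for the new row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:searcher}]
Suppose that some $z\in\{0,\dots,N\}^n$ survives $\Phi$ moves. By Claim~\ref{cl:margin}, $\Phi=P+E$. Claim~\ref{cl:delta} and $\Delta\geq-n$ give $E\leq16\theta P+8n$. Claim~\ref{cl:det} then yields
\[
 \ln\det(N^2M)\geq\theta P/10-\Oh(n).
\]
By~\eqref{eq:margin}, $\sum_i\|v_i\|\leq8\Lambda\Phi$, so every eigenvalue of $N^2M$ is at most $1+(8N\Lambda\Phi)^2$. Consequently $\Phi=P+E\leq C'n\log(nN\Phi)$ for a constant $C'$ independent of $K$. This is false when $K$ is large enough, which proves part 1.

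There are at most $k\Phi$ rows. Each move changes $M$ by a matrix of rank one, so $M^{-1}$ is updated in time $\Oh(n^2)$. Computing $x$ and the multipliers takes time $\Oh(n\Phi)$. A move rounds $\Oh(n^2)$ numbers, all of absolute value $(nN)^{\Oh(1)}$ because of the test in step 3, and each is rounded by binary search. The inequalities $I\preceq N^2M\preceq(1+\theta)^\Phi I$ show that the exponent in step 4 has absolute value $\Oh(\Phi)$, so it can be found by repeated doubling or halving. With Lemma~\ref{lem:perturb}, this proves part 2.

Each row is an integer vector with entries of absolute value $(nN)^{\Oh(1)}$, multiplied by $2^i$ with $|i|=\Oh(\Phi)$. Hence $M^{-1}$, $x$, $r^*$ and $x'$ have polynomial size. It remains to consider $r$. If step 1 stops at coordinate $i$, it replaces $r$ by
\[
 \frac{(\frac12-r_i^*)\,r+(r_i-\frac12)\,r^*}{r_i-r_i^*}.
\]
Write $r$ over a common denominator. This update, like the others, acts on the numerators and the denominator as a linear map whose coefficients have polynomial size and depend only on the rows. So the size of $r$ grows by an additive polynomial term per move, which proves part 3.
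\end{proof}

\end{document}
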